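\documentclass[oneside,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,mathtools}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\def\X{\mathcal{X}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\W{\mathsf{W}_{2}}
\def\d{\,\mathrm{d}}
\def\Hess{\operatorname{Hess}}
\def\Ric{\mathrm{Ric}}

\begin{document}
\title[Isoperimetry with Thick Boundaries]{Large Deviations for Isoperimetry with Thick Boundaries: Validity for Log-Concave Measures and a Counterexample of Positive Bakry--\'Emery Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the least measure of the $\sqrt{n\tau}$-neighborhood of a set of measure $e^{-n\alpha}$ in an $n$-fold product space. For weighted manifolds with nonnegative Bakry--\'Emery curvature, a finite Gaussian moment and Ricci curvature bounded below, Yu placed the exponent of this quantity between the Ahlswede--Zhang formula and a bound derived from the nonlinear log-Sobolev inequality. We show that this gap cannot be closed. For the standard Gaussian measure on the plane we construct a metric in Yu's class, of Bakry--\'Emery curvature at least $1-\epsilon$, such that on an open set of parameters $(\alpha,\tau)$ the two bounds differ and are exactly the lower and the upper limit of the exponent. Thus the large deviations principle, which holds for the perimeter, can fail for thick boundaries. For log-concave densities on Euclidean spaces, in contrast, we prove that the exponent converges to the Ahlswede--Zhang formula and, for $n\alpha\ge1$, exceeds it by at most $(6\ln(n\alpha)+20)/n$. The order of this error is optimal. We also prove an explicit bound for general Polish spaces, with error $O(\ln n/n)$ when the metric is bounded, and show that the formula can fail only if some but not all Gaussian moments are finite.
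\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The boundary of a set in a metric measure space can be measured by its perimeter, or by the measure of a neighborhood of prescribed width. For exponentially small sets in product manifolds of nonnegative Bakry--\'Emery curvature, Yu \cite{Yu25} found the asymptotically least perimeter. His proof passes through the second problem, isoperimetry with thick boundaries, for which it yields an upper and a lower bound. In this paper we determine how far these bounds can be improved. We first fix the setting.

Let $(\X,d,\nu)$ be a Polish metric probability space and $x_{0}\in\X$. Equip $\X^{n}$ with $\nu_{n}:=\nu^{\otimes n}$ and with $d_{n}(\mathbf{x},\mathbf{y})^{2}:=\sum_{i}d(x_{i},y_{i})^{2}$. For a Borel set $A$, let $A^{r}$ be the union of the closed balls of radius $r$ centered in $A$. This set is analytic, hence universally measurable. For $\alpha,\tau>0$ the \emph{isoperimetric exponent} is
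\[
E_{n}(\alpha,\tau):=-\frac{1}{n}\ln\inf\big\{\nu_{n}(A^{\sqrt{n\tau}}):\nu_{n}(A)\ge e^{-n\alpha}\big\}\in[0,\alpha].
\]
We say that the large deviations principle for thick boundaries holds at $(\alpha,\tau)$ if $E_{n}(\alpha,\tau)$ converges.

The natural candidate for the limit is the formula of Ahlswede and Zhang \cite{AZ}. Write $D(\cdot\|\cdot)$ for the relative entropy and $\W$ for the quadratic Wasserstein distance, and put
\begin{equation}\label{eq:psi}
\psi(\alpha,\tau):=\sup_{\sum_{w}p_{w}D(\mu_{w}\|\nu)\le\alpha}\ \ \inf_{\sum_{w}p_{w}\W^{2}(\mu_{w},\sigma_{w})\le\tau}\ \sum_{w}p_{w}D(\sigma_{w}\|\nu).
\end{equation}
Here $w\in\{0,1\}$. The supremum is over probability vectors $(p_{0},p_{1})$ and probability measures $\mu_{0},\mu_{1}$, and the infimum is over probability measures $\sigma_{0},\sigma_{1}$. Sanov's theorem, applied to conditional empirically typical sets, gives on every Polish space
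\begin{equation}\label{eq:lower}
\liminf_{n\to\infty}E_{n}(\alpha,\tau)\ge\psi(\alpha,\tau);
\end{equation}
see \cite[Theorem 12]{Yu24} or \cite[Theorem 7]{Yu25}. The upper bound of \cite{Yu25} applies in particular under the following assumption.

\begin{condition}\label{cond:Yu}
$\X$ is a complete connected oriented Riemannian manifold, $\nu=e^{-V}\mathrm{vol}$ with $V\in C^{2}$, and $\Ric_{V}:=\Ric+\Hess V\ge0$. Moreover, $\Ric$ is bounded below, and the Gaussian moment $\int e^{\lambda d(x_{0},\cdot)^{2}}\d\nu$ is finite for some $\lambda>0$.
\end{condition}

Let $I(\rho\nu\|\nu):=\int|\nabla\rho|^{2}/\rho\d\nu$ be the Fisher information. Let $\breve{\Theta}$ be the largest convex function for which the nonlinear log-Sobolev inequality $\breve{\Theta}(D(\mu\|\nu))\le I(\mu\|\nu)$ holds. Under Condition \ref{cond:Yu}, the least perimeter of a set of measure $e^{-n\alpha}$ is $(1+o(1))e^{-n\alpha}(n\breve{\Theta}(\alpha))^{1/2}$ \cite[Theorem 1]{Yu25}. For thick boundaries, \cite[Theorem 8]{Yu25} gives
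\begin{equation}\label{eq:upper}
\limsup_{n\to\infty}E_{n}(\alpha,\tau)\le\bar{\psi}(\alpha,\tau):=\inf\Big\{\beta\in[0,\alpha]:\int_{\beta}^{\alpha}\breve{\Theta}(t)^{-1/2}\d t\le\sqrt{\tau}\Big\}.
\end{equation}
The stated aim of \cite[Section 3]{Yu25} is to extend the converse of \eqref{eq:lower} beyond compactly supported measures, and the gap between \eqref{eq:lower} and \eqref{eq:upper} remains there.

\subsection{Main Results}

\subsubsection{Failure of the Large Deviations Principle}

Our first result shows that a single surface can attain both bounds at parameters where they differ. Let $\gamma$ denote the standard Gaussian measure and $g_{\mathrm{E}}$ the Euclidean metric.

\begin{thm}[Both Bounds Are Attained]\label{thm:example}
For every $\epsilon\in(0,1)$ there are smooth complete Riemannian metrics $g_{1},g_{2}\le g_{\mathrm{E}}$ on $\R^{2}$, and numbers $0<s_{0}<s_{*}<1/2$ and $\alpha_{0},\kappa>0$, with the following properties.
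\begin{enumerate}
\item Each $(\R^{2},g_{i},\gamma)$ satisfies Condition \ref{cond:Yu}, has $\Ric_{V}\ge(1-\epsilon)g_{i}$ and Gauss curvature in $[-\epsilon,\epsilon]$, and has $\breve{\Theta}(\alpha)=2\alpha$ for all $\alpha$. Moreover, $g_{1}\ge(1-\epsilon)g_{\mathrm{E}}$.
\item Let $\alpha\ge\alpha_{0}$ and $\tau=2s^{2}\alpha$ with $s\in[s_{0},s_{*}]$. For both metrics,
\[
\bar{\psi}(\alpha,\tau)=(1-s)^{2}\alpha\ge\psi(\alpha,\tau)+\kappa\alpha.
\]
For $g_{1}$ we have $\lim_{n}E_{n}(\alpha,\tau)=\bar{\psi}(\alpha,\tau)$. For $g_{2}$ we have
\[
\liminf_{n\to\infty}E_{n}(\alpha,\tau)=\psi(\alpha,\tau),\qquad\limsup_{n\to\infty}E_{n}(\alpha,\tau)=\bar{\psi}(\alpha,\tau).
\]
\end{enumerate}
\end{thm}

So the Ahlswede--Zhang formula is false for $g_{1}$, and there is no limiting exponent for $g_{2}$. Neither phenomenon is visible in the large deviations of the perimeter, which for both surfaces are those of the Gaussian plane.

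\subsubsection{Log-Concave Measures}

On Euclidean space, $\Ric_{V}\ge0$ means log-concavity. There the lower bound is always the truth, and the converse holds in a nonasymptotic form with universal constants. We write $\nu_{B}:=\nu(\cdot\,|B)$.

\begin{thm}[Exact Exponent for Log-Concave Measures]\label{thm:logconcave}
Let $\nu$ be a probability measure on Euclidean $\R^{k}$ with a log-concave density.
\begin{enumerate}
\item Let $\ell\ge1$, $r>0$ and $\nu(A)\ge e^{-\ell}$. There is a Borel set $B\subseteq A$ with $\nu(B)\ge e^{-9}\ell^{-3}\nu(A)$ and
\[
\ln\frac{1}{\nu(B^{r})}\le\inf_{\sigma:\W(\nu_{B},\sigma)\le r}D(\sigma\|\nu)+3\ln\ell+11.
\]
\item For all $\alpha,\tau>0$ and all $n\ge1/\alpha$,
\begin{equation}\label{eq:lc}
E_{n}(\alpha,\tau)\le\psi(\alpha,\tau)+\frac{6\ln(n\alpha)+20}{n}.
\end{equation}
In particular, $\lim_{n}E_{n}(\alpha,\tau)=\psi(\alpha,\tau)$.
\end{enumerate}
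\end{thm}

Statement 1 uses no product structure, and the error terms do not depend on $\nu$, on $k$, or on the width of the boundary. The next two examples show that the logarithm in \eqref{eq:lc} is needed, and that \eqref{eq:lc} can improve \eqref{eq:upper} at the leading order.

\begin{example}[Gaussian Measure]\label{exa:gauss}
For $\gamma$ with the Euclidean metric, the least measure of $A^{r}$ is $\Phi(\Phi^{-1}(e^{-n\alpha})+r)$, where $\Phi$ is the normal distribution function \cite{Borell,ST}. Let $\tau=2s^{2}\alpha$ with $0<s<1$. From $-\ln\Phi(-x)=x^{2}/2+\ln x+O(1)$ we get
\[
E_{n}(\alpha,\tau)=(1-s)^{2}\alpha+\frac{s\ln n}{2n}+O\Big(\frac{1}{n}\Big).
\]
Hence the constant $6$ in \eqref{eq:lc} cannot be replaced by any number below $1/2$.
\end{example}

\begin{example}[Truncated Exponential Measure]
Let $\nu\propto e^{-Lx}$ and $\mu\propto e^{\sqrt{L}x}$ on $[0,1]$, with $L\to\infty$. Then $\alpha:=D(\mu\|\nu)\sim L$ and $I(\mu\|\nu)\sim L^{2}$. By convexity, $\breve{\Theta}(t)\le(1+o(1))Lt$ on $[0,\alpha]$, so $\bar{\psi}(\alpha,1/4)\ge(9/16-o(1))L$. On the other hand, the kernel sending $x$ to the uniform law on $[x/2,x/2+1/L]$ moves no point by more than $1/2$, and its output has relative entropy at most $L/2+1$. Thus $\psi(\alpha,1/4)\le L/2+1$.
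\end{example}

Theorem \ref{thm:example} shows that the Euclidean metric cannot be dropped from Theorem \ref{thm:logconcave}. Log-concavity cannot be dropped either, even on the line, and there the discrepancy can be an arbitrarily large factor.

\begin{prop}\label{prop:line}
For every $\epsilon>0$ there are $\alpha,\tau>0$ and a smooth probability density $e^{-V}$ on Euclidean $\R$, with $|V''|\le\epsilon$, such that $\psi(\alpha,\tau)\le\epsilon\alpha$ and $\limsup_{n}E_{n}(\alpha,\tau)\ge\alpha/4$.
\end{prop}

\subsubsection{General Spaces}

Our counterexamples have some, but not all, Gaussian moments finite. The last theorem shows that this is unavoidable. It assumes no curvature bound and no compactness.

\begin{thm}[Explicit Converse on Polish Spaces]\label{thm:general}
Let $(\X,d,\nu)$ be a Polish metric probability space and $\alpha,\tau>0$.
\begin{enumerate}
\item If $n\ge1$ and $\Delta>0$ satisfy $n\,\nu\{d(x_{0},\cdot)>\Delta/2\}\le e^{-n\alpha}/4$, then
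\begin{equation}\label{eq:general}
E_{n}(\alpha,\tau)\le\psi(\alpha,\tau)+\frac{1}{n}\Big(2\ln\big((n+1)(n\alpha+1)\big)+\frac{\alpha\Delta^{2}}{\tau}+5\Big).
\end{equation}
\item If $\int e^{\lambda d(x_{0},\cdot)^{2}}\d\nu<\infty$ for every $\lambda>0$, then $\lim_{n}E_{n}(\alpha,\tau)=\psi(\alpha,\tau)$.
\item If $\int e^{\lambda d(x_{0},\cdot)^{2}}\d\nu=\infty$ for every $\lambda>0$, then $\lim_{n}E_{n}(\alpha,\tau)=\psi(\alpha,\tau)=\alpha$.
\end{enumerate}
\end{thm}

For a bounded metric the error in \eqref{eq:general} is $O(\ln n/n)$. For a finite space it does not depend on the number of points.

\begin{problem}
Suppose that $\X$ is a complete manifold of nonnegative sectional curvature and that $V$ is convex. Does $E_{n}$ converge to $\psi$?
\end{problem}

\subsection{Related Works}

\begin{itemize}
\item \textbf{Isoperimetry with Thick Boundaries}
\end{itemize}
Ahlswede and Zhang \cite{AZ} identified the exponent on finite spaces, using the inherently typical subset lemma of \cite{AYZ}. Yu \cite{Yu24} extended their theorem to Polish spaces under compactness or boundedness assumptions, and studied dual forms of $\psi$. When all Gaussian moments are finite, a reduction to compact sets appears in the proof of \cite[Theorem 8]{Yu25}, so Statement 2 of Theorem \ref{thm:general} is largely implicit in these works. What is new in that case is the explicit bound \eqref{eq:general} and its proof, which does not use inherently typical subsets.

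\begin{itemize}
\item \textbf{Perimeter and Log-Sobolev Inequalities}
\end{itemize}
In the later paper \cite{Yu26}, Yu removed the lower bound on $\Ric$ from the theorem on the perimeter, and proved a finite-dimensional lower bound on the isoperimetric profile in terms of $\breve{\Theta}$. Integrating such a bound along enlargements leads to $\bar{\psi}$, and so does not give Theorem \ref{thm:logconcave}.

\begin{itemize}
\item \textbf{Concentration of Measure and Optimal Transport}
\end{itemize}
When the enlargement has measure close to one, the exponent of its complement is governed by transport inequalities \cite{Marton,ABS,GL}. We use the sequential coupling of Marton \cite{Marton} and Talagrand \cite{Talagrand}. The functional $F_{\theta}$ below is one step of the scheme of Jordan, Kinderlehrer and Otto \cite{JKO}. Lemma \ref{lem:lipschitz} is the usual resolvent estimate for convex functionals, made available by convexity along generalized geodesics \cite{AGS}. Lemma \ref{lem:moment} is a form of the duality between transport inequalities and exponential moments \cite{BG,BGL}. That one coordinate can carry a whole large deviation is familiar from sums of heavy-tailed variables \cite{Nagaev}.

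\subsection{Proof Idea and Paper Organization}

Formula \eqref{eq:psi} constrains the mean square displacement of a transport plan, whereas an enlargement constrains the displacement of every point. To pass from the first constraint to the second, we minimize entropy plus $\theta$ times the transport cost, and look for a value of $\theta$ at which a non-negligible part of the mass moves by almost exactly $r$. Such a value exists unless the displacement jumps over $r$ as $\theta$ varies.

For log-concave measures, jumps are excluded because the minimizing map is locally Lipschitz in $\theta$. For bounded metrics they can be made small by changing $\theta$ in one coordinate at a time. With Gaussian tails, however, one coordinate may lie at distance of order $\sqrt{n}$ from $x_{0}$. On a curved surface this coordinate can have two competing routes towards the center, and its displacement jumps when the second route overtakes the first. Formula \eqref{eq:psi} allows the two routes to be averaged, but a single coordinate must take one of them.

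Section \ref{sec:linear} reduces $\psi$ to a linear inequality that tensorizes. Section \ref{sec:lc} proves Theorem \ref{thm:logconcave}, and Section \ref{sec:general} proves Statements 1 and 2 of Theorem \ref{thm:general}. Section \ref{sec:shortcut} constructs the two routes, and Section \ref{sec:together} proves Theorem \ref{thm:example}. The remaining proofs are in Appendices A and B.

\section{From the Single-Letter Formula to a Linear Inequality}\label{sec:linear}

For $\theta\ge0$ and $D(\mu\|\nu)<\infty$, define
\[
F_{\theta}(\mu\|\nu):=\min_{\pi:\pi_{X}=\mu}\Big\{D(\pi_{Y}\|\nu)+\theta\int d(x,y)^{2}\d\pi\Big\},
\]
where $\pi$ is a probability measure on $\X^{2}$ with marginals $\pi_{X},\pi_{Y}$. The minimum is attained, since the sublevel sets of $D(\cdot\|\nu)$ are weakly compact and both terms are weakly lower semicontinuous. We call a minimizer a \emph{$\theta$-optimal plan} for $\mu$. It can be chosen as a universally measurable function of $\mu$ \cite[Proposition 7.50]{BS}, and we always choose it so. The diagonal plan shows that $0\le F_{\theta}(\mu\|\nu)\le D(\mu\|\nu)$. We use the same notation on $\X^{n}$.

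\begin{lem}\label{lem:line}
For $\alpha,\tau>0$ and $\theta\ge0$ there are $\lambda\in[0,1]$ and $c\ge0$ such that
\begin{equation}\label{eq:line}
\lambda\alpha+c\le\psi(\alpha,\tau)+\theta\tau
\end{equation}
and, for every $n$ and every $\mu$ on $\X^{n}$ of finite relative entropy,
\begin{equation}\label{eq:tensor}
F_{\theta}(\mu\|\nu_{n})\le\lambda D(\mu\|\nu_{n})+nc.
\end{equation}
\end{lem}

\begin{proof}
Let $\varphi(\beta)$ be the supremum of $\sum_{w}p_{w}F_{\theta}(\mu_{w}\|\nu)$ over finite families with $\sum_{w}p_{w}D(\mu_{w}\|\nu)\le\beta$. Then $\varphi$ is concave and $0\le\varphi(\beta)\le\beta$. For fixed $\mu_{w}$, the weights range over a simplex cut by one half-space, whose extreme points have at most two nonzero entries. So two values of $w$ suffice. For any $\sigma_{w}$ admissible in \eqref{eq:psi},
\[
\sum_{w}p_{w}F_{\theta}(\mu_{w}\|\nu)\le\sum_{w}p_{w}D(\sigma_{w}\|\nu)+\theta\tau.
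\]
Hence $\varphi(\alpha)\le\psi(\alpha,\tau)+\theta\tau$. Let $\lambda\beta+c$ be a supporting line of $\varphi$ at $\alpha$. The bounds on $\varphi$ give $c\ge0$ and $0\le\lambda\le1$. This proves \eqref{eq:line}, and \eqref{eq:tensor} for $n=1$.

For general $n$, let $\mathbf{X}\sim\mu$ and let $\mu_{i}$ be the conditional law of $X_{i}$ given $X_{1},\dots,X_{i-1}$. Generate the pairs $(X_{i},Y_{i})$ successively, the $i$th one according to a $\theta$-optimal plan for $\mu_{i}$, with second marginal $\sigma_{i}$. By the chain rule and the convexity of relative entropy, the law of $\mathbf{Y}$ has relative entropy at most $\sum_{i}\E D(\sigma_{i}\|\nu)$. Therefore
\[
F_{\theta}(\mu\|\nu_{n})\le\sum_{i}\E F_{\theta}(\mu_{i}\|\nu)\le\lambda\sum_{i}\E D(\mu_{i}\|\nu)+nc=\lambda D(\mu\|\nu_{n})+nc.\qedhere
\]
\end{proof}

\section{From Transport to Thick Boundaries: Log-Concave Measures}\label{sec:lc}

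Let $\nu,A,\ell,r$ be as in Statement 1 of Theorem \ref{thm:logconcave}, and put $\mu:=\nu_{A}$. This measure is absolutely continuous, has a finite second moment, and satisfies $D(\mu\|\nu)\le\ell$. For $\theta>0$, a $\theta$-optimal plan is an optimal coupling of its marginals. By Brenier's theorem it is induced by a map $T_{\theta}$. Write
\[
v_{\theta}:=T_{\theta}-\mathrm{id},\qquad D_{\theta}:=D((T_{\theta})_{\#}\mu\|\nu).
\]
With norms and inner products taken in $L^{2}(\mu;\R^{k})$, we have
\begin{equation}\label{eq:energy}
\theta\|v_{\theta}\|^{2}\le F_{\theta}(\mu\|\nu)\le\ell.
\end{equation}

We use the convexity of relative entropy along generalized geodesics \cite[Sections 9.2--9.4]{AGS}: if $\nu$ is log-concave and $S_{0},S_{1}\in L^{2}(\mu;\R^{k})$ are optimal maps from $\mu$ for the quadratic cost, then $t\mapsto D(((1-t)S_{0}+tS_{1})_{\#}\mu\|\nu)$ is convex on $[0,1]$.

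\begin{lem}\label{lem:lipschitz}
For $0<\theta<\theta'$, we have $\|v_{\theta}-v_{\theta'}\|\le2\sqrt{\ell}\,(\theta^{-1/2}-\theta'^{-1/2})$.
\end{lem}

\begin{proof}
Compare $T_{\theta}$ with $(1-t)T_{\theta}+tT_{\theta'}$, use convexity, and let $t\downarrow0$. This gives
\[
D_{\theta}-D_{\theta'}\le2\theta\langle v_{\theta},v_{\theta'}-v_{\theta}\rangle.
\]
Adding the inequality with $\theta$ and $\theta'$ exchanged, we obtain
\[
\theta'\|v_{\theta'}-v_{\theta}\|^{2}\le(\theta-\theta')\langle v_{\theta},v_{\theta'}-v_{\theta}\rangle.
\]
By \eqref{eq:energy}, $\|v_{\theta'}-v_{\theta}\|\le(1-\theta/\theta')\sqrt{\ell/\theta}$. Finally, $1-\theta/\theta'\le2(1-\sqrt{\theta/\theta'})$.
\end{proof}

\begin{lem}\label{lem:window}
There is $\theta>0$ such that $B:=\{x\in A:r^{2}-1/\theta\le|v_{\theta}(x)|^{2}\le r^{2}\}$ has $\mu(B)\ge e^{-9}\ell^{-3}$.
\end{lem}

\begin{proof}
Let $m:=\lceil1024\ell^{3}\rceil$. Choose $4\ell/r^{2}=\theta_{0}>\dots>\theta_{m}=1/r^{2}$ so that the numbers $\theta_{j}^{-1/2}$ are equally spaced, and write $v_{j}:=v_{\theta_{j}}$. If $\mu\{|v_{m}|\le r\}\ge1/4$, then $\theta_{m}$ has the required property. Assume the contrary.

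By \eqref{eq:energy}, $\mu\{|v_{0}|>r\}\le1/4$, so $\mu\{|v_{0}|\le r<|v_{m}|\}\ge1/2$. Hence, for some $j<m$,
\[
\mu\{|v_{j}|\le r<|v_{j+1}|\}\ge\frac{1}{2m}.
\]
Lemma \ref{lem:lipschitz} gives $\|v_{j}-v_{j+1}\|\le2\sqrt{\ell}\,r/m$, and so
\[
\mu\Big\{|v_{j}-v_{j+1}|>\frac{r}{8\ell}\Big\}\le\frac{256\ell^{3}}{m^{2}}\le\frac{1}{4m}.
\]
Thus $r-r/(8\ell)\le|v_{j}|\le r$ on a set of measure at least $1/(4m)\ge1/(4100\ell^{3})\ge e^{-9}\ell^{-3}$. On this set, $|v_{j}|^{2}\ge r^{2}-r^{2}/(4\ell)\ge r^{2}-1/\theta_{j}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:logconcave}]
Take $\theta$ and $B$ from Lemma \ref{lem:window}, and put $p:=\mu(B)$. We show that $T_{\theta}$ is nearly $\theta$-optimal for $\nu_{B}$.

Write the $\theta$-optimal plan for $\mu$ as $\pi=p\pi^{1}+(1-p)\pi^{2}$, where $\pi^{1}$ is its conditional law given $x\in B$. The second term is absent if $p=1$. Let $\mathcal{J}$ be the convex functional minimized in the definition of $F_{\theta}$. Since $\pi_{Y}\ge p\pi_{Y}^{1}$ and $\pi_{Y}\ge(1-p)\pi_{Y}^{2}$,
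\[
\mathcal{J}(\pi)\ge p\mathcal{J}(\pi^{1})+(1-p)\mathcal{J}(\pi^{2})+p\ln p+(1-p)\ln(1-p).
\]
Replacing $\pi^{1}$ by a $\theta$-optimal plan for $\nu_{B}$ produces a competitor to $\pi$. By convexity,
\[
\mathcal{J}(\pi)\le pF_{\theta}(\nu_{B}\|\nu)+(1-p)\mathcal{J}(\pi^{2}).
\]
As $-(1-p)\ln(1-p)\le p$, it follows that $\mathcal{J}(\pi^{1})\le F_{\theta}(\nu_{B}\|\nu)+\ln(1/p)+1$.

By the definition of $B$, the measure $\pi_{Y}^{1}$ is concentrated on $B^{r}$, and $\theta\int|x-y|^{2}\d\pi^{1}\ge\theta r^{2}-1$. A probability measure concentrated on $B^{r}$ has relative entropy at least $\ln(1/\nu(B^{r}))$. Therefore
\begin{equation}\label{eq:key}
\ln\frac{1}{\nu(B^{r})}\le F_{\theta}(\nu_{B}\|\nu)-\theta r^{2}+3\ln\ell+11.
\end{equation}
If $\W(\nu_{B},\sigma)\le r$, then $F_{\theta}(\nu_{B}\|\nu)-\theta r^{2}\le D(\sigma\|\nu)$. This proves Statement 1.

For Statement 2, apply \eqref{eq:key} to the log-concave measure $\nu_{n}$, with $\ell=n\alpha$ and $r^{2}=n\tau$. The measure $\nu_{n}(\cdot\,|B)$ has relative entropy at most $\ell+3\ln\ell+9$. Lemma \ref{lem:line}, used for the value of $\theta$ just found, gives
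\begin{align*}
\ln\frac{1}{\nu_{n}(A^{r})}&\le\lambda(\ell+3\ln\ell+9)+nc-n\theta\tau+3\ln\ell+11\\
&\le n\psi(\alpha,\tau)+6\ln\ell+20.
\end{align*}
This is \eqref{eq:lc}, and the limit follows from \eqref{eq:lower}.
\end{proof}

\section{From Transport to Thick Boundaries: General Spaces}\label{sec:general}

We first turn the linear inequality, which concerns averages, into an exponential moment bound along optimal plans.

\begin{lem}\label{lem:moment}
Suppose that $d$ is bounded and that $F_{\theta}(\cdot\|\nu)\le\lambda D(\cdot\|\nu)+c$ with $\lambda>0$. Let $\pi$ be a $\theta$-optimal plan for a measure $\mu=\rho\nu$ of finite relative entropy, and write $\pi_{Y}=q\nu$. Then $Z(x,y):=\ln q(y)+\theta d(x,y)^{2}$ satisfies
\[
\int\frac{e^{Z(x,y)/\lambda}}{\rho(x)}\d\pi\le e^{c/\lambda}.
\]
\end{lem}

\begin{proof}
For large $M$, let $S_{M}:=\{|Z|+|\ln\rho(x)|\le M\}$ and define
\[
z_{M}:=\int_{S_{M}}\frac{e^{Z/\lambda}}{\rho}\d\pi>0,\qquad\pi':=\mathbf{1}_{S_{M}}\frac{e^{Z/\lambda}}{z_{M}\rho}\,\pi.
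\]
The marginal $\mu':=\pi'_{X}$ has a bounded density. Let $\pi''$ be a $\theta$-optimal plan for $\mu'$, and let $q',q''$ be the densities of $\pi'_{Y},\pi''_{Y}$.

Since $\pi'$ is at most a constant multiple of $\pi$, the measure $\pi+t(\pi''-\pi')$ is a competitor to $\pi$ for small $t>0$. Its second marginal has density at most $q+q''$, hence finite relative entropy. As $t\downarrow0$, the difference quotients of $z\ln z$ at $q$ in the direction $q''-q'$ decrease to $(1+\ln q)(q''-q')$. Minimality and monotone convergence give $\int Z\d\pi'\le\int Z\d\pi''$. Also $\int\ln q\d\pi''_{Y}\le D(\pi''_{Y}\|\nu)$, because $q$ is a probability density. Thus
\[
\int Z\d\pi'\le F_{\theta}(\mu'\|\nu)\le\lambda D(\mu'\|\nu)+c.
\]
By the data processing inequality,
\begin{align*}
D(\mu'\|\nu)&=D(\mu'\|\mu)+\int\ln\rho\d\mu'\\
&\le D(\pi'\|\pi)+\int\ln\rho\d\mu'=\frac{1}{\lambda}\int Z\d\pi'-\ln z_{M}.
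\end{align*}
Hence $\lambda\ln z_{M}\le c$. Let $M\to\infty$.
\end{proof}

\begin{proof}[Proof of Statements 1 and 2 of Theorem \ref{thm:general}]
Put $\ell:=n\alpha$, $r^{2}:=n\tau$ and $\psi:=\psi(\alpha,\tau)$. Let $\nu_{n}(A)\ge e^{-\ell}$, and define
\[
K:=\{d(x_{0},\cdot)\le\Delta/2\}^{n},\qquad S:=A^{r}\cup K^{c},\qquad L:=\ln\frac{1}{\nu_{n}(S)}.
\]
By assumption $\nu_{n}(K^{c})\le\nu_{n}(A)/4$, so
\begin{equation}\label{eq:L}
\ln\frac{1}{\nu_{n}(A^{r})}\le L+\ln\frac{5}{4}.
\end{equation}
In this proof, optimal plans refer to the bounded metric $\hat{d}:=\min\{d,\Delta\}$. The functional $F_{\theta}$ of $\hat{d}$ is at most that of $d$, so it satisfies the inequalities given by Lemma \ref{lem:line} for $d$.

\emph{Step 1: A chain of couplings.} Let $J:=\lfloor\ell\rfloor$ and $\theta_{j}:=j/r^{2}$. Let $\mathbf{X}\sim\nu_{n}(\cdot\,|A)$, and let $\rho_{i}\nu$ be the conditional law of $X_{i}$ given its predecessors. Then $\prod_{i}\rho_{i}(X_{i})=1/\nu_{n}(A)\le e^{\ell}$ almost surely.

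For $0\le j\le J$, let $\pi_{i}^{j}$ be a $\theta_{j}$-optimal plan for $\rho_{i}\nu$, and let $\pi_{i}^{J+1}$ be the diagonal plan. Write $q_{i}^{j}\nu$ for the second marginal of $\pi_{i}^{j}$. Given $\mathbf{X}$, draw points $Y_{i}^{j}\sim\pi_{i}^{j}(\cdot\,|X_{i})$ independently.

A \emph{configuration} assigns a level $j_{i}$ to each coordinate $i$. It determines
\[
\mathbf{Y}:=(Y_{i}^{j_{i}})_{i\le n},\qquad G:=\sum_{i}\ln q_{i}^{j_{i}}(Y_{i}),\qquad C:=\sum_{i}\hat{d}(X_{i},Y_{i})^{2}.
\]
For a fixed configuration, the law of $(X_{i},Y_{i})$ given the earlier pairs is $\pi_{i}^{j_{i}}$.

Start with all levels equal to $J+1$. Lower the levels by one, coordinate after coordinate in cyclic order, until all are $0$. This chain has at most $(n+1)(\ell+1)$ configurations. To each we attach a \emph{stage} $j\in\{0,\dots,J\}$ such that its levels lie in $\{j,j+1\}$. The first configuration has $C=0$, the last has stage $0$, and $C$ changes by at most $\Delta^{2}$ at each step.

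\emph{Step 2: Two tail bounds.} Fix a configuration of stage $j$ and a number $t>0$. Integrating out the coordinates from the last to the first gives $\E[e^{-G}\mathbf{1}_{S}(\mathbf{Y})]\le\nu_{n}(S)$. Hence
\begin{equation}\label{eq:tail1}
\mathbb{P}\{\mathbf{Y}\in S,\ G\le L-t\}\le e^{-t}.
\end{equation}

If $j<J$, take $(\lambda,c)$ from Lemma \ref{lem:line} for $\theta_{j+1}$, and increase $\lambda$ to $\min\{1,\lambda+1/\ell\}$. If $j=J$, take $(\lambda,c)=(1,0)$. In both cases,
\[
0<\lambda\le1,\qquad\lambda\ell+nc\le n\psi+j+2.
\]
Since $F_{\theta}$ increases with $\theta$, Lemma \ref{lem:moment} applies with this pair to all optimal plans of the configuration. Its conclusion is trivial for the diagonal plan. Applying it conditionally in each coordinate, we get
\[
\E\Big[e^{(G+\theta_{j}C)/\lambda}\prod_{i}\rho_{i}(X_{i})^{-1}\Big]\le e^{nc/\lambda}.
\]
Thus $\E e^{(G+\theta_{j}C)/\lambda}\le e^{(\lambda\ell+nc)/\lambda}$. As $j=\theta_{j}r^{2}$, Markov's inequality gives
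\begin{equation}\label{eq:tail2}
\mathbb{P}\{G\ge n\psi+\theta_{j}(r^{2}-C)+2+t\}\le e^{-t/\lambda}\le e^{-t}.
\end{equation}

\emph{Step 3: Crossing the radius.} Let $t:=\ln(3(n+1)(\ell+1))$. The events in \eqref{eq:tail1} and \eqref{eq:tail2}, over the whole chain, have total probability at most $2/3$. Also $\mathbb{P}\{\mathbf{X}\notin K\}\le1/4$. Fix an outcome for which $\mathbf{X}\in A\cap K$ and none of these events occurs.

Consider the last configuration before $C$ first exceeds $r^{2}$, or the final configuration if this never happens. In the first case $0\le r^{2}-C\le\Delta^{2}$, and in the second $\theta_{j}=0$. In either case $C\le r^{2}$ and $\theta_{j}(r^{2}-C)\le\alpha\Delta^{2}/\tau$. If $\mathbf{Y}\in K$, then $C=d_{n}(\mathbf{X},\mathbf{Y})^{2}$ and so $\mathbf{Y}\in A^{r}$. Hence $\mathbf{Y}\in S$ in any case, and
\[
L-t\le G\le n\psi+\frac{\alpha\Delta^{2}}{\tau}+2+t.
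\]
Together with \eqref{eq:L} and $2+2\ln3+\ln(5/4)<5$, this proves \eqref{eq:general}.

If the Gaussian moment with parameter $\lambda$ is finite, Markov's inequality shows that $\Delta^{2}=8n\alpha/\lambda$ is admissible for large $n$. Then $\limsup_{n}E_{n}\le\psi+8\alpha^{2}/(\lambda\tau)$. Letting $\lambda\to\infty$ and using \eqref{eq:lower} proves Statement 2.
\end{proof}

\section{The Other Direction: A Surface with a Shortcut}\label{sec:shortcut}

\subsection{Random Maps Bound the Single-Letter Formula}

\begin{lem}\label{lem:random}
Let $d$ be a complete Riemannian distance on $\R^{k}$ that is at most the Euclidean distance, and let $\nu=\gamma$. Let $T$ be a random choice among finitely many Borel maps, such that for all $x$,
\[
\big(\E\,d(x,Tx)^{2}\big)^{1/2}\le\bar{s}|x|+C_{0},\qquad\E|Tx|^{2}\le\bar{q}^{2}|x|^{2}.
\]
If $s_{0}>\bar{s}$, then for all sufficiently large $\alpha$ and all $\tau\ge2s_{0}^{2}\alpha$,
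\[
\psi(\alpha,\tau)\le\tfrac{1}{2}\bar{q}^{2}\big(\sqrt{2\alpha}+\sqrt{k}\big)^{2}.
\]
\end{lem}

\begin{proof}
Take $(p_{w},\mu_{w})$ admissible in \eqref{eq:psi}. Let $W\sim p$, and let $X$ have law $\mu_{w}$ given $W=w$. For the Euclidean distance, Talagrand's inequality $\W^{2}(\mu,\gamma)\le2D(\mu\|\gamma)$ holds \cite{Talagrand}. It gives $(\E|X|^{2})^{1/2}\le\sqrt{2\alpha}+\sqrt{k}$.

Put $Y:=TX+N$, where $N\sim\gamma$ and $T$, $N$, $(X,W)$ are independent. Let $\sigma_{w}$ be the law of $Y$ given $W=w$. For large $\alpha$,
\[
\big(\E\,d(X,Y)^{2}\big)^{1/2}\le\bar{s}\big(\sqrt{2\alpha}+\sqrt{k}\big)+C_{0}+\sqrt{k}\le\sqrt{\tau},
\]
so $(\sigma_{w})$ is admissible. The translate of $\gamma$ by $z$ has relative entropy $|z|^{2}/2$. By convexity, $\sum_{w}p_{w}D(\sigma_{w}\|\gamma)\le\E|TX|^{2}/2$, which gives the claim.
\end{proof}

\subsection{The Model Metric}

We use polar coordinates $(u,\phi)$, with $u=|x|$ and $\phi\in[-\pi,\pi]$. Fix $\delta:=\epsilon/30$. For a small $\phi_{0}>0$, choose a smooth $\zeta:[0,\pi]\to[0,1]$ that is positive exactly on $(\phi_{0},\pi-\phi_{0})$ and equals $1$ on $[2\phi_{0},\pi-2\phi_{0}]$. On $\R^{2}\setminus\{0\}$ define
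\[
b(\phi):=1-\delta\int_{0}^{|\phi|}\zeta,\qquad g_{0}:=b(\phi)^{2}\d u^{2}+u^{2}\d\phi^{2}.
\]
The function $b$ is smooth on the circle and nonincreasing in $|\phi|$, with $|b'|\le\delta$ and $2/3\le1-\pi\delta\le b\le1$. It equals $1$ exactly in the sector $|\phi|\le\phi_{0}$, where $g_{0}$ is Euclidean. The dilation $x\mapsto tx$ multiplies $g_{0}$-lengths by $t$. Along any path, $u$ changes by at most $3/2$ times the length.

Let $o$ be the point with $u=1$ and $\phi=0$. Call a path from $o$ of $g_{0}$-length $s$ a \emph{shortcut} if it ends at a point with $u<1-s$.

Consider the path $(u,\phi)=(1-t,\delta t/4)$ for $0\le t\le1/2$. As $\phi_{0}\to0$, the function $b$ tends uniformly to $1-\delta|\phi|$. The mean squared speed of the path therefore tends to a limit that is at most
\[
2\int_{0}^{1/2}\Big(\Big(1-\frac{\delta^{2}t}{4}\Big)^{2}+\frac{\delta^{2}}{16}\Big)\d t=1-\frac{\delta^{2}}{16}+\frac{\delta^{4}}{192}<1.
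\]
We fix $\phi_{0}$ so small that this path has length less than $1/2$. It is then a shortcut. Let $s_{*}<1/2$ be the infimum of the lengths of all shortcuts.

\begin{lem}\label{lem:shortcut}
We have $s_{*}>0$, and the following hold for $g_{0}$.
\begin{enumerate}
\item A path from $o$ of length $s\le s_{*}$ ends at a point with $u\ge1-s$.
\item There are $s_{1},s_{2}\in(0,1/2)$, $q_{1},q_{2}>0$ and Borel maps $T_{1},T_{2}$ such that every $x\ne0$ is joined to $T_{i}x$ by a path of length at most $s_{i}|x|$, $|T_{i}x|\le q_{i}|x|$, and
\begin{equation}\label{eq:gain}
\bar{s}^{2}:=\frac{s_{1}^{2}+s_{2}^{2}}{2}<s_{*}^{2},\qquad\bar{q}^{2}:=\frac{q_{1}^{2}+q_{2}^{2}}{2}<(1-s_{*})^{2}.
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
Statement 1 holds by definition for $s<s_{*}$, and by continuity for $s=s_{*}$.

In a path from $o$, replace the angle $\phi(t)$ by $\max_{t'\le t}|\phi(t')|$. This leaves $u(t)$ unchanged and increases neither $b$ nor the angular speed. So there are shortcuts with nondecreasing angle in $[0,\pi]$ whose lengths are less than $1/2$ and tend to $s_{*}$. They lie in the annulus $1/4\le u\le7/4$. Each ends at an angle greater than $\phi_{0}$, since a Euclidean path is never a shortcut.

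By the Arzel\`a--Ascoli theorem and the lower semicontinuity of length, we obtain a path from $o$, with nondecreasing angle and length at most $s_{*}$, that ends at a point $(u_{*},\phi_{*})$ with $u_{*}\le1-s_{*}$ and $\phi_{*}\ge\phi_{0}$. In particular $s_{*}>0$. If $\phi_{*}=\phi_{0}$, this path would lie in the Euclidean sector and would not be radial. Its length would then exceed $1-u_{*}\ge s_{*}$, which is impossible. Hence $\phi_{*}>\phi_{0}$, and
\[
b_{*}:=b(\phi_{*})<1.
\]

For small $h>0$, continue this path radially inward for a further length $h$. The resulting path $(u(t),\phi(t))$ has length at most $s_{2}:=s_{*}+h$ and ends at radius at most $q_{2}:=1-s_{*}-h/b_{*}$. If $x$ has angle $\phi_{1}\in[0,\pi]$, then the path $(|x|u(t),\max\{\phi(t),\phi_{1}\})$ starts at $x$ and has length at most $s_{2}|x|$. Let $T_{2}x$ be its endpoint, and define $T_{2}$ for negative angles by reflection.

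Fix $\eta\in(1,1/b_{*})$, and set $s_{1}:=s_{*}-\eta h$, $q_{1}:=1-s_{1}$ and $T_{1}x:=q_{1}x$. The radial segment from $x$ to $T_{1}x$ has length at most $s_{1}|x|$. Finally,
\begin{align*}
\bar{s}^{2}&=s_{*}^{2}-s_{*}(\eta-1)h+O(h^{2}),\\
\bar{q}^{2}&=(1-s_{*})^{2}-(1-s_{*})(b_{*}^{-1}-\eta)h+O(h^{2}),
\end{align*}
so \eqref{eq:gain} holds when $h$ is small.
\end{proof}

\section{Putting Everything Together: Proof of Theorem \ref{thm:example}}\label{sec:together}

\subsection{Step 1: The Two Metrics}

Let $\chi$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $0\le\chi'\le2$. Let $\omega\ge0$ be smooth, equal to $0$ on $(-\infty,1]$, with $|\omega'|,|\omega''|\le\delta$. For a large $R$, put $\xi:=\ln(u/R)$ and
\[
f:=\chi(\xi)\ln b(\phi)-\omega(\xi),\qquad a:=e^{f},\qquad g:=a^{2}\d u^{2}+u^{2}\d\phi^{2}.
\]
The metric $g_{1}$ is obtained from $\omega\equiv0$. The metric $g_{2}$ is obtained from an unbounded $\omega$ that vanishes on arbitrarily remote intervals of length $4$.

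Both metrics are Euclidean for $u\le R$, at most $g_{\mathrm{E}}$ everywhere, and at most $g_{0}$ for $u\ge3R$. Also $g_{1}\ge(1-\pi\delta)^{2}g_{\mathrm{E}}\ge(1-\epsilon)g_{\mathrm{E}}$. Call a radius $m$ \emph{good} if $g=g_{0}$ on the annulus $m/5\le u\le2m$. For $g_{1}$ all large radii are good. For $g_{2}$ the good radii contain arbitrarily remote intervals of the form $[m,2m]$.

\subsection{Step 2: Curvature}

Let a dot denote $u\partial_{u}=\partial_{\xi}$. Since $|\ln b|\le5\delta$, we have $|\dot{f}|\le11\delta<1/2$ and $|a_{\phi}|\le2\delta$. Consequently
\begin{equation}\label{eq:a}
a\ge\sqrt{R/u}\quad\text{and}\quad au\ge R\qquad\text{for }u\ge R.
\end{equation}
In particular, $g$ is complete. Its volume form is $au\d u\d\phi$, so $\gamma=e^{-V}\mathrm{vol}$ with $V=u^{2}/2+f+\ln2\pi$.

The Christoffel symbols are
\[
\Gamma_{uu}^{u}=f_{u},\quad\Gamma_{u\phi}^{u}=f_{\phi},\quad\Gamma_{\phi\phi}^{u}=-\frac{u}{a^{2}},\quad\Gamma_{uu}^{\phi}=-\frac{aa_{\phi}}{u^{2}},\quad\Gamma_{u\phi}^{\phi}=\frac{1}{u},\quad\Gamma_{\phi\phi}^{\phi}=0.
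\]
In the orthonormal frame $(\partial_{u}/a,\partial_{\phi}/u)$ they give
\[
\Hess\frac{u^{2}}{2}=\frac{1}{a^{2}}\begin{pmatrix}1-\dot{f}&-a_{\phi}\\-a_{\phi}&1\end{pmatrix}\ge(1-13\delta)\,\mathrm{Id}
\]
and
\[
\Hess f=\frac{1}{(au)^{2}}\begin{pmatrix}\ddot{f}-\dot{f}-\dot{f}^{2}+a^{2}f_{\phi}^{2}&a(\dot{f}_{\phi}-\dot{f}f_{\phi}-f_{\phi})\\a(\dot{f}_{\phi}-\dot{f}f_{\phi}-f_{\phi})&a^{2}f_{\phi\phi}+\dot{f}\end{pmatrix}.
\]
The Gauss curvature is $(\dot{f}-aa_{\phi\phi})/(au)^{2}$.

The first and second derivatives of $f$ in $(\xi,\phi)$ are bounded independently of $R$, and vanish for $u\le R$. By \eqref{eq:a}, the Gauss curvature and $\Hess f$ are therefore $O(R^{-2})$, uniformly on $\R^{2}$. We fix $R$ so large that both are at most $\epsilon/4$ in norm. Since $13\delta<\epsilon/2$, we obtain $\Ric_{V}\ge(1-\epsilon)g$. A Gaussian moment is finite because $g\le g_{\mathrm{E}}$. So Condition \ref{cond:Yu} holds.

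\subsection{Step 3: The Nonlinear Log-Sobolev Inequality}

Since $g\le g_{\mathrm{E}}$, the Fisher information for $g$ is at least the Euclidean one. The Gaussian log-Sobolev inequality \cite{Gross} gives $\breve{\Theta}(\alpha)\ge2\alpha$.

Let $\gamma^{m}$ be the translate of $\gamma$ by $mo$. Then $D(\gamma^{m}\|\gamma)=m^{2}/2$ and $I(\gamma^{m}\|\gamma)\le m^{2}\int a^{-2}\d\gamma^{m}$. If $m$ is good, then $a=1$ on a disk about $mo$ of radius proportional to $m$. Everywhere, $a^{-2}\le1+u/R$ by \eqref{eq:a}. Hence the last integral tends to $1$ as $m\to\infty$ through good radii. Since $\breve{\Theta}$ is convex and vanishes at $0$, it follows that $\breve{\Theta}(\alpha)\le2\alpha$.

This completes the proof of Statement 1. It also shows that $\bar{\psi}(\alpha,2s^{2}\alpha)=(1-s)^{2}\alpha$ for $0<s<1$.

\subsection{Step 4: The Gap between the Two Bounds}

For $|x|\ge12R$, the paths of Statement 2 of Lemma \ref{lem:shortcut} stay in $\{u\ge|x|/4\}$, where $g\le g_{0}$. For such $x$, let $Tx$ be $T_{1}x$ or $T_{2}x$ with equal probabilities. For $|x|<12R$, let $Tx:=0$. Then Lemma \ref{lem:random} applies with $C_{0}=12R$ and with $\bar{s},\bar{q}$ as in \eqref{eq:gain}.

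Fix $s_{0}\in(\bar{s},s_{*})$ and $\kappa:=((1-s_{*})^{2}-\bar{q}^{2})/2$. There is $\alpha_{0}$ such that, for $\alpha\ge\alpha_{0}$ and $s\in[s_{0},s_{*}]$,
\[
\psi(\alpha,2s^{2}\alpha)\le\bar{q}^{2}(\sqrt{\alpha}+1)^{2}\le(1-s)^{2}\alpha-\kappa\alpha.
\]

\subsection{Step 5: The Upper Bound Is Attained}

Let $\tau=2s^{2}\alpha$ with $0<s\le s_{*}$. Enlargements for $g$ contain the Euclidean ones, so Example \ref{exa:gauss} gives $\limsup_{n}E_{n}(\alpha,\tau)\le(1-s)^{2}\alpha$.

Put $m_{n}:=\sqrt{2n\alpha}-2$ and $r:=\sqrt{n\tau}$. Let $B$ be the Euclidean unit disk about $m_{n}o$, and let $A:=B\times(\R^{2})^{n-1}$. For large $n$,
\[
\gamma^{\otimes n}(A)\ge\tfrac{1}{2}e^{-(m_{n}+1)^{2}/2}\ge e^{-n\alpha}.
\]
Every point of $B^{r}$ is joined to $m_{n}o$ by a path of $g$-length at most $r+1\le sm_{n}+2$, which is less than $m_{n}/2$ for large $n$. If $m_{n}$ is good, such a path stays in the annulus where $g=g_{0}$. Apply Statement 1 of Lemma \ref{lem:shortcut}, after a dilation, to its initial part of length at most $sm_{n}$. The remaining part changes $u$ by at most $3$. Hence
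\[
B^{r}\subseteq\{u\ge(1-s)m_{n}-3\}.
\]
Since $A^{r}=B^{r}\times(\R^{2})^{n-1}$ and $\gamma\{u\ge t\}=e^{-t^{2}/2}$, we obtain
\[
E_{n}(\alpha,\tau)\ge\frac{((1-s)m_{n}-3)^{2}}{2n}=(1-s)^{2}\alpha-o(1)
\]
whenever $m_{n}$ is good. For $g_{1}$ this covers all large $n$. For $g_{2}$ it covers infinitely many $n$, because $m_{n+1}/m_{n}\to1$.

\subsection{Step 6: The Lower Bound Is Attained}

Consider $g_{2}$, and take $x_{0}=0$. Put $u_{n}:=2\sqrt{n\alpha}$ and $\omega_{n}:=\omega(\ln(u_{n}/R))$. As $|\omega'|\le\delta$, every point with $u\le u_{n}$ lies within distance
\[
\int_{0}^{u_{n}}e^{-\omega(\ln(u/R))}\d u\le e^{-\omega_{n}}\int_{0}^{u_{n}}\Big(\frac{u_{n}}{u}\Big)^{\delta}\d u\le2u_{n}e^{-\omega_{n}}
\]
of the origin. Moreover $\gamma\{u>u_{n}\}=e^{-2n\alpha}$. So \eqref{eq:general} holds for all large $n$ with $\Delta=4u_{n}e^{-\omega_{n}}$, and
\[
E_{n}(\alpha,\tau)\le\psi(\alpha,\tau)+\frac{64\alpha^{2}}{\tau}e^{-2\omega_{n}}+o(1).
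\]
The function $\omega$ is Lipschitz and unbounded, and $u_{n+1}/u_{n}\to1$. Hence $\limsup_{n}\omega_{n}=\infty$, and $\liminf_{n}E_{n}(\alpha,\tau)\le\psi(\alpha,\tau)$. Equality follows from \eqref{eq:lower}. This proves Theorem \ref{thm:example}. \qed

\section*{Appendix A: Proof of Statement 3 of Theorem \ref{thm:general}}

By \eqref{eq:lower} and $E_{n}\le\alpha$, it suffices to show that if $\psi(\alpha,\tau)<\alpha$, then some Gaussian moment is finite.

Choose $\theta>0$ with $\psi(\alpha,\tau)+\theta\tau<\alpha$. The number $\lambda$ of Lemma \ref{lem:line} is then less than $1$. Fix $\lambda'\in(\lambda,1)$ and $D_{0}:=1+c/(\lambda'-\lambda)$. Whenever $D_{0}<D(\mu\|\nu)<\infty$, there is $\sigma$ with
\[
D(\sigma\|\nu)+\theta\W^{2}(\mu,\sigma)\le\lambda'D(\mu\|\nu).
\]
Repeat this step until the relative entropy is at most $D_{0}$, and sum the resulting geometric series of distances. For every $\mu$ of finite relative entropy we obtain $\sigma$ with $D(\sigma\|\nu)\le D_{0}$ and $\W^{2}(\mu,\sigma)\le C_{1}D(\mu\|\nu)$, where $C_{1}$ depends only on $\theta$ and $\lambda'$.

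The measures of relative entropy at most $D_{0}$ form a tight family. So there is $t_{0}$ such that each of them gives mass at least $1/2$ to the ball of radius $t_{0}$ about $x_{0}$. Let $t>t_{0}$. If $\{d(x_{0},\cdot)>t\}$ has positive measure, take $\mu$ to be $\nu$ conditioned on this set. Then
\[
\frac{(t-t_{0})^{2}}{2}\le C_{1}\ln\frac{1}{\nu\{d(x_{0},\cdot)>t\}}.
\]
This is a Gaussian tail bound, so a Gaussian moment is finite. \qed

\section*{Appendix B: Proof of Proposition \ref{prop:line}}

Fix $0<\eta<\min\{\epsilon/21,1/100\}$ and $Q:=3/\eta$. Choose a smooth function $a:[0,\infty)\to[\eta,1]$ such that $a(Qu)=a(u)$ for $u\ge2$. We require that $a=1$ on the intervals $[Q^{j}/2,Q^{j}]$ and that $a=\eta$ outside the intervals $U_{j}:=[(1/2-\eta)Q^{j},(1+\eta)Q^{j}]$, where $j\ge1$. Give $(\R,\gamma)$ the length element $a(|x|)\d x$.

The last interval $U_{j}$ that meets $[0,|x|]$ covers at most a fraction $1/2+2\eta$ of it. The earlier ones cover at most a fraction $3/Q=\eta$. Hence $d(0,x)\le(1/2+4\eta)|x|$. Let $Tx=x$ with probability $20\eta$, and $Tx=0$ otherwise. Lemma \ref{lem:random} applies with
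\[
\bar{q}^{2}=20\eta,\qquad\bar{s}^{2}=(1-20\eta)(1/2+4\eta)^{2}<1/4,\qquad s_{0}=1/2.
\]
So we can fix $\alpha$ such that $\psi(\alpha,\tau)\le21\eta\alpha\le\epsilon\alpha$ for $\tau:=\alpha/2$.

Let $B_{j}:=[Q^{j},\infty)$, and let $n_{j}$ be the least $n$ with $\gamma(B_{j})\ge e^{-n\alpha}$. Then $\sqrt{2n_{j}\alpha}=Q^{j}+o(1)$, so $r_{j}:=\sqrt{n_{j}\tau}=Q^{j}/2+o(1)$. Consequently $B_{j}^{r_{j}}\subseteq[Q^{j}/2-o(1),\infty)$. The sets $B_{j}\times\R^{n_{j}-1}$ give $\limsup_{n}E_{n}(\alpha,\tau)\ge\alpha/4$.

In the arclength coordinate $y$, the space is the Euclidean line with density $e^{-V}$, where $V=x^{2}/2+\ln a(|x|)+\frac{1}{2}\ln2\pi$. The functions $1/a$, $a'$, $ua'$ and $a''$ are bounded, so $\mathrm{d}^{2}V/\mathrm{d}y^{2}$ is bounded. A dilation of $y$, with the corresponding change of $\tau$, makes it at most $\epsilon$ in absolute value and changes neither $E_{n}$ nor $\psi$. \qed

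\begin{thebibliography}{99}

\bibitem{AYZ} R. Ahlswede, E.-H. Yang, and Z. Zhang. Identification via compressed data. \emph{IEEE Trans. Inform. Theory}, 43:48--70, 1997.

\bibitem{AZ} R. Ahlswede and Z. Zhang. Asymptotical isoperimetric problem. In \emph{Proc. 1999 IEEE Information Theory and Communications Workshop}, pages 85--87, 1999.

\bibitem{ABS} N. Alon, R. Boppana, and J. Spencer. An asymptotic isoperimetric inequality. \emph{Geom. Funct. Anal.}, 8:411--436, 1998.

\bibitem{AGS} L. Ambrosio, N. Gigli, and G. Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, second edition, 2008.

\bibitem{BS} D. P. Bertsekas and S. E. Shreve. \emph{Stochastic Optimal Control: The Discrete Time Case}. Academic Press, 1978.

\bibitem{BGL} S. G. Bobkov, I. Gentil, and M. Ledoux. Hypercontractivity of Hamilton--Jacobi equations. \emph{J. Math. Pures Appl.}, 80:669--696, 2001.

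\bibitem{BG} S. G. Bobkov and F. G\"otze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. \emph{J. Funct. Anal.}, 163:1--28, 1999.

\bibitem{Borell} C. Borell. The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.}, 30:207--216, 1975.

\bibitem{GL} N. Gozlan and C. L\'eonard. A large deviation approach to some transportation cost inequalities. \emph{Probab. Theory Related Fields}, 139:235--283, 2007.

\bibitem{Gross} L. Gross. Logarithmic Sobolev inequalities. \emph{Amer. J. Math.}, 97:1061--1083, 1975.

\bibitem{JKO} R. Jordan, D. Kinderlehrer, and F. Otto. The variational formulation of the Fokker--Planck equation. \emph{SIAM J. Math. Anal.}, 29:1--17, 1998.

\bibitem{Marton} K. Marton. A simple proof of the blowing-up lemma. \emph{IEEE Trans. Inform. Theory}, 32:445--446, 1986.

\bibitem{Nagaev} A. V. Nagaev. Integral limit theorems taking large deviations into account when Cram\'er's condition does not hold. I. \emph{Theory Probab. Appl.}, 14:51--64, 1969.

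\bibitem{ST} V. N. Sudakov and B. S. Tsirel'son. Extremal properties of half-spaces for spherically invariant measures. \emph{J. Soviet Math.}, 9:9--18, 1978.

\bibitem{Talagrand} M. Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 6:587--600, 1996.

\bibitem{Yu24} L. Yu. Exact exponents for concentration and isoperimetry in product Polish spaces. arXiv:2205.07596.

\bibitem{Yu25} L. Yu. Large deviations principle for isoperimetry and its equivalence to nonlinear log-Sobolev inequalities. arXiv:2510.04030, 2025.

\bibitem{Yu26} L. Yu. Sharp small-volume isoperimetry from log-Sobolev inequalities. arXiv:2609.23537, 2026.

\end{thebibliography}
\end{document}
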